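# Delayed Block LMS with Staggered Delays: A Square-Root Law for Independent Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pipeline of $D$ stages combined with blocks of $L$ samples speeds up the least-mean-square (LMS) algorithm by $S=(D+1)L$, but the step-size bound of the resulting delayed block LMS (DBLMS) algorithm falls like $1/S$. We ask how much can be recovered by giving different samples different delays, all at least $D$. The analysis assumes independent Gaussian regressors and a constant step size. For delays that are fixed in each lane, or drawn independently from a distribution assigned to the lane, we determine the largest step-size bound and the smallest time constant (normalized area under the learning curve) attainable below the bound. Both results hold up to absolute constants for every input spectrum, every $D$ and $L$, and every misadjustment target. For a given input, the optimal bound falls only like $1/\sqrt S$. For $N$ taps, unit-power white input, $D=0$ and $S\ge N+2$, it lies between $1/\sqrt{(N+2)S}$ and $1/\sqrt{(N+1)S}$. With ill-conditioned input and large $S$, added delay can shorten the time constant by an unbounded factor. No data-independent delay schedule, even a time-varying one, improves on the square-root law.

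**Index Terms:** Convergence, DBLMS, distributed delay, lower bound, mean-square error (MSE), step size.

## I. Introduction

An adaptive filter can run no faster than its coefficient update loop. For the LMS algorithm, this limit is usually relaxed by inserting $D$ delays in the loop [2] or by processing $L$ samples with the same coefficients [3]. Khan and Gustafsson [1] analyzed the combination, DBLMS, which has the first-order speed-up $S=(D+1)L$. For $N$ taps and white input of power $\sigma^2$, they estimated the step-size bound as $2/((N+2S)\sigma^2)$. They also found that, at a fixed $S$, more delay gives slower convergence.

Exact results support the $1/S$ dependence. Kabal [4] gave the condition for convergence of the mean with a fixed delay, and Feuer [5] gave the mean-square bound for block LMS (BLMS). Recently, Khan [6] analyzed tap-dependent delays for white input and $L=1$, and raised the bound by shortening the loop of some taps. In all of these algorithms, every sample is subject to the same delays.

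The effect of a spread of delays on mean dynamics has been studied elsewhere. A scalar feedback loop with distributed delay is stable whenever the loop with a single delay of the same mean is stable [7], and distributing a delay has been proposed as a design tool [8]. Mitliagkas *et al.* [9] showed that geometric staleness acts as momentum on the mean of a stochastic gradient iteration. For noiseless quadratics with condition number $\kappa$, Arjevani *et al.* [10] proved a worst-case lower bound of order $(D+1)\sqrt\kappa$ iterations. Explicit momentum under delay is studied in [11]. In LMS, the gradient noise grows with the error and is fed back through the loop. To our knowledge, the best delay distribution in the presence of this feedback has not been determined.

In this paper, we keep the speed-up and the arithmetic of DBLMS and optimize the times at which the updates are applied. Under the independence assumption, with Gaussian regressors and a constant step size, the contributions are:

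- The optimal step-size bound (21) over stationary, independently drawn delays, and the optimal time constant (22) below the bound. Both are determined up to absolute constants for each input spectrum.
- A sum rule (17), which limits the total damping that any delay distribution can supply and gives the matching converse.
- A square-root converse (24) for arbitrary data-independent delay schedules.
- For $D=0$, explicit fixed delays that attain the square-root law (25), and the nearly exact optimum (26) for white input.

Section II recalls DBLMS, and Section III introduces staggered delays. Section IV derives the main results, Section V compares them with [1], and Section VI concludes. The longer derivations are in the appendices.

## II. DBLMS and Related Algorithms

### A. Signal Model

Sample $(k,\ell)$ belongs to block $k\ge0$ and lane $\ell\in\{1,\dots,L\}$. Let $\mathbf v_k=\mathbf w_k-\mathbf w^o$ be the coefficient error, with $\mathbf v_0$ deterministic. The output error is

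$$e_{k,\ell}=z_{k,\ell}-\mathbf x_{k,\ell}^T\mathbf v_k. \tag{1}$$

As in [1], we use independence theory. The regressors $\mathbf x_{k,\ell}\in\mathbb R^N$ are i.i.d. zero-mean Gaussian with positive definite covariance $\mathbf R$. The noise $z_{k,\ell}$ is i.i.d., has zero mean and variance $\sigma_z^2$, and is independent of the regressors.

The eigenvalues of $\mathbf R$ are $\lambda_i$, and we write

$$\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\quad \sigma^2=\frac{\operatorname{tr}\mathbf R}{N},\quad \rho=\frac{\operatorname{tr}\mathbf R^2}{N\sigma^4},\quad \Delta=D+1,\quad S=\Delta L.$$

The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

### B. The DBLMS Algorithm

Let $\mu$ denote the effective step size, written $\hat\mu$ in [1]. DBLMS is

$$\mathbf w_{k+1}=\mathbf w_k+\mu\sum_{\ell=1}^L e_{k-D,\ell}\,\mathbf x_{k-D,\ell}. \tag{2}$$

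It includes delayed LMS ($L=1$) and BLMS ($D=0$). The estimate of its step-size bound in [1] is

$$\mu_{\rm crit}\approx\frac{2}{(\rho N+2(D+\rho)L)\sigma^2}. \tag{3}$$

A more accurate analysis of (2) cannot remove the $1/S$ dependence. The recursion $h_{k+1}=h_k-gh_{k-D}$ is asymptotically stable if and only if $0<g<2\sin(\pi/(4D+2))$ [4]. This limit is at most $2/\Delta$, so convergence of the mean of (2) requires

$$\mu<\frac{2}{S\lambda_{\max}}. \tag{4}$$

## III. The Staggered DBLMS Algorithm

### A. Coefficient Update Equation

Give sample $(j,\ell)$ its own finite integer delay $d_{j,\ell}\ge D$. Starting from an empty pipeline, let

$$\mathbf w_{k+1}=\mathbf w_k+\mu\sum_{(j,\ell):\ j+d_{j,\ell}=k}e_{j,\ell}\,\mathbf x_{j,\ell}. \tag{5}$$

Each update is computed once and added once, and none is needed earlier than in (2). The arithmetic per sample and the first-order speed-up are therefore unchanged. The price is storage for the pending updates.

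Except in Theorem 3, the delays are independent of each other and of the data, and $d_{j,\ell}$ has a distribution $p_\ell$ that depends only on the lane. We call $(p_1,\dots,p_L)$ a *profile*. Fixed lane delays are a special case, and DBLMS is the profile $d_{j,\ell}\equiv D$.

### B. Performance Measures

Let $\xi_k=\mathbb E[\mathbf v_k^T\mathbf R\mathbf v_k]$ be the excess MSE. The time constant, in samples, and the misadjustment are

$$\tau=\sup_{\mathbf v_0\ne0}\frac{L}{\xi_0}\sum_{k\ge0}\xi_k\quad(\sigma_z=0),\qquad M=\lim_{k\to\infty}\frac{\xi_k}{\sigma_z^2}\quad(\mathbf v_0=0). \tag{6}$$

For a slowly decaying exponential learning curve, $\tau$ is its usual time constant. The filter is called *stable* if $\tau<\infty$.

Fix a target $M_0\in(0,\infty]$ and put $K=1+1/M_0$. A step size $\mu$ is *admissible* for a profile if every step size in $(0,\mu]$ gives a stable filter with $M\le M_0$. For $M_0=\infty$, the supremum of the admissible step sizes is the step-size bound $\mu_{\rm crit}$.

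### C. Mean Coefficient Behaviour

Let $p=L^{-1}\sum_\ell p_\ell$ and $P(\zeta)=\sum_d p(d)\zeta^d$. For a gain $g>0$, define $h_k=0$ for $k<0$, $h_0=1$, and $h_{k+1}=h_k-g(p*h)_k$ for $k\ge0$. The transform and the energy of this response are

$$H_g(\zeta)=\sum_kh_k\zeta^k=\frac1{1-\zeta+g\zeta P(\zeta)},\qquad \mathcal E(g)=\sum_kh_k^2. \tag{7}$$

In the eigenbasis of $\mathbf R$, the mean of mode $i$ follows the response $h^{(i)}$ with gain $g_i=\mu L\lambda_i$.

If $g\le1$ and $\mathcal E(g)<\infty$, then $\sqrt{\mathcal E-1}=\|h-g\,p*h\|_2\ge(1-g)\sqrt{\mathcal E}$. Also, $h_0=\dots=h_D=1$. Hence, for every $g>0$,

$$\mathcal E(g)\ge\frac1{1-(1-g)_+^2}\ge\frac1{2g},\qquad \mathcal E(g)\ge\Delta. \tag{8}$$

### D. Excess MSE in Diagonal Form

Let $\xi_{k,i}=\lambda_i\mathbb E v_{k,i}^2$ and $a_{n,i}=\mu^2L\lambda_i^2\,(p*(h^{(i)})^2)_{n-1}$. Appendix A gives the exact recursion

$$\xi_{k,i}=(h_k^{(i)})^2\xi_{0,i}+\sum_{j<k}a_{k-j,i}\left(\sigma_z^2+\xi_j+\vartheta_{k-j,i}\,\xi_{j,i}\right). \tag{9}$$

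Here $\vartheta_{n,i}\in[1,2]$, and $\vartheta_{n,i}=1$ for fixed delays. Let $\vartheta_i$ be the average of $\vartheta_{n,i}$ with weights $a_{n,i}$, and define the noise gains

$$F_i=\sum_na_{n,i}=\frac{g_i^2\,\mathcal E(g_i)}{L},\qquad \tilde F=\sum_i\frac{F_i}{1-\vartheta_iF_i}. \tag{10}$$

The filter is stable if and only if all $F_i$ are finite, all $\vartheta_iF_i<1$, and $\tilde F<1$. In that case,

$$M=\frac{\tilde F}{1-\tilde F},\qquad \tau=\frac{L}{1-\tilde F}\max_i\frac{\mathcal E(g_i)}{1-\vartheta_iF_i}. \tag{11}$$

The expression for $M$ has the form known for LMS [12] and for tap-dependent delays [6]. Since $M\le M_0$ is equivalent to $\tilde F\le1/K$, we obtain

$$\text{stable and }M\le M_0\ \Longrightarrow\ \sum_iF_i\le\frac1K,\quad \tau\ge L\,\mathcal E(\mu L\lambda_{\min}), \tag{12}$$

$$\sum_iF_i\le\frac1{4K}\ \Longrightarrow\ M\le M_0,\quad \tau\le4L\max_i\mathcal E(g_i)<\infty. \tag{13}$$

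## IV. Convergence of the Staggered DBLMS Algorithm

For $j\ge0$, let $N_j$ be the number of eigenvalues in *bin* $j$, the interval $(4^{-j-1}\lambda_{\max},\,4^{-j}\lambda_{\max}]$. The results are expressed through

$$B=\lambda_{\max}\sum_{j\ge0}\sqrt{N_j8^{-j}},\qquad \Gamma=K\operatorname{tr}\mathbf R+\sqrt{KS}\,B,\qquad T=\frac{\Gamma}{\lambda_{\min}}+S\sqrt\kappa. \tag{14}$$

We have $\operatorname{tr}\mathbf R^2\le\lambda_{\max}^2\sum_jN_j16^{-j}$. The Cauchy–Schwarz inequality gives $B^2\le2\lambda_{\max}^2\sum_jN_j4^{-j}$. Thus

$$\operatorname{tr}\mathbf R^2\le B^2\le8\lambda_{\max}\operatorname{tr}\mathbf R. \tag{15}$$

### A. Steady-State Analysis

*Converse.* Let $\mu$ be admissible for some profile, and put $g_*=\mu L\lambda_{\max}$. Then $\mathcal E(g)<\infty$ for all $0<g\le g_*$. Appendix B shows that this fact alone implies

$$\mathcal E(tg_*)\ge\frac{\Delta}{100\sqrt t}\qquad(0<t\le1) \tag{16}$$

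and the sum rule

$$\int_0^1\frac{\Delta}{\sqrt t\,\mathcal E(tg_*)}\,\frac{dt}{t}\lesssim1. \tag{17}$$

The ratio $\Delta/(\sqrt t\,\mathcal E)$ plays the role of a damping ratio at relative gain $t$. By (16) it is bounded at each gain, and by (17) all the bins must share one bounded total.

Let $I_j=(4^{-j-2},4^{-j-1}]$, and let $b_j>0$ be the part of the integral (17) over $I_j$. By Cauchy–Schwarz,

$$\frac{b_j}{\Delta}\int_{I_j}t\,\mathcal E(tg_*)\,dt\ge\Big(\int_{I_j}t^{-1/4}dt\Big)^2\gtrsim8^{-j}.$$

At a step size $\mu'\le\mu$, we have $F_i=g_*^2t^2\mathcal E(tg_*)/L$ with $t=\mu'\lambda_i/(\mu\lambda_{\max})$. If $\lambda_i$ is in bin $j$, then $t$ covers $I_j$ as $\mu'$ ranges over $[\mu/16,\mu]$. Integrating (12) over this range against $d\mu'/\mu'$ gives

$$\frac{\ln16}{K}\ge\frac{g_*^2}{L}\sum_jN_j\int_{I_j}t\,\mathcal E(tg_*)\,dt\gtrsim\mu^2S\lambda_{\max}^2\sum_j\frac{N_j8^{-j}}{b_j}\ge\frac{\mu^2SB^2}{\sum_jb_j}.$$

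By (17), $\mu\sqrt{KS}\,B\lesssim1$. In addition, (8) and (12) give $\mu K\operatorname{tr}\mathbf R\le2$. Hence $\mu\lesssim1/\Gamma$.

*Construction.* Given a desired step size $\mu$, set

$$\eta=\min\Big\{1,\frac1{108\mu S\lambda_{\max}}\Big\},\qquad \delta_j=\frac{\lambda_{\max}\sqrt{N_j8^{-j}}}{B},$$

so that $\sum_j\delta_j=1$. Let every lane use the distribution with generating function

$$P(\zeta)=\zeta^D\,\frac{Q(\Delta(1-\zeta))}{Q(0)},\qquad Q(s)=\frac1{108}\Big(6+\frac1{s+\eta}+\sum_{j:\,2^{-j}\ge\eta}\frac{\delta_j}{s+2^{-j}}\Big). \tag{18}$$

This is a probability distribution, because $a/(a+\Delta(1-\zeta))$ generates a geometric variable of mean $\Delta/a$. Its mean is at most $D+\Delta/\eta$, and

$$\mu S\lambda_{\max}\le\frac1{108\eta}\le Q(0)\le\frac1\eta.$$

The term $1/(s+\eta)$ supplies momentum, as in [9]. The constant term offsets the phase lag of the pipeline, and term $j$ damps bin $j$. Combining several momentum terms to obtain damping is the idea of [15]. The weights $\delta_j$ are chosen here to match the converse.

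Write $\mathcal E_r(g)=\sum_kr^{2k}h_k^2$ with $r=1+\gamma/\Delta$. Appendix C proves that, for $0<t\le1$ and $0\le\gamma\le\min\{\eta,t/\eta\}/864$,

$$\mathcal E_r\big(tQ(0)/\Delta\big)\lesssim\frac{\Delta\,\omega}{t}. \tag{19}$$

Either of the following choices is allowed:

1. $\omega=\max\{\eta,t/\eta\}$.
2. $\omega=2^{-j}/\delta_j$, for any $j$ with $\delta_j>0$, $2^{-j}\ge\eta$ and $t\le4^{-j}$.

Run this profile at any $\mu'\le\mu$. Mode $i$ corresponds to $t_i=\mu'S\lambda_i/Q(0)\le\lambda_i/\lambda_{\max}$. If its bin satisfies $2^{-j}\ge\eta$, use choice 2. Otherwise $t_i<\eta^2$, and choice 1 gives $\omega=\eta$. In both cases,

$$g_i^2\mathcal E_r(g_i)/L\lesssim\mu'\lambda_iQ(0)\,\omega\le\mu\lambda_i\omega/\eta.$$

Sum over $i$, and use (15) and $1/\eta\le1+108\mu S\lambda_{\max}$. For any $\gamma$ allowed for all modes,

$$\sum_i\frac{g_i^2\mathcal E_r(g_i)}{L}\lesssim\mu\operatorname{tr}\mathbf R+\frac{\mu B^2}{\eta\lambda_{\max}}\lesssim\mu\operatorname{tr}\mathbf R+\mu^2SB^2. \tag{20}$$

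There is therefore an absolute constant $0<c_0\le1/108$ such that the left side of (20) is at most $1/(20K)$ whenever $\mu\le c_0/\Gamma$. Taking $\gamma=0$ and using (13), every such $\mu$ is admissible for its profile (18). We have proved the following.

**Theorem 1.** *Under the model of Section II-A, for all $\mathbf R$, $D$, $L$ and $M_0$, the supremum of the admissible step sizes over all profiles satisfies*

$$\sup\mu\asymp\frac1{K\operatorname{tr}\mathbf R+\sqrt{KS}\,B}. \tag{21}$$

### B. Transient-State Analysis

For any profile and admissible $\mu$, (8), (12) and (16) give

$$\tau\ge\max\Big\{\frac1{2\mu\lambda_{\min}},\ \frac{S\sqrt\kappa}{100}\Big\}.$$

By Theorem 1, $\tau\gtrsim T$.

To attain this order, use (18) with the admissible step size $\mu=c_0/(\lambda_{\min}T)\le c_0/\Gamma$. Since $T\ge S\sqrt\kappa$ and $c_0\le1/108$, we have $\eta\ge1/\sqrt\kappa\ge S/T$. Also, $t_i/\eta\ge\mu S\lambda_{\min}=c_0S/T$. Thus $\gamma=c_0S/(864T)$ is allowed for every mode, and choice 1 in (19) gives

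$$L\,\mathcal E_r(g_i)\lesssim\frac{S}{\min\{\eta,t_i/\eta\}}\lesssim T.$$

Now set $\sigma_z=0$ and multiply (9) by $r^{2k}$. The recursion keeps its form, with $\mathcal E$ replaced by $\mathcal E_r$ and $F_i$ replaced by $r^2P(r^2)\,g_i^2\mathcal E_r(g_i)/L$. Since $\Delta(1-r^2)\ge-3\gamma\ge-\eta/2$, (18) gives $r^2P(r^2)\le2r^{2\Delta}\le5$. The new noise gains therefore sum to at most $1/(4K)$, and the argument for (13) gives

$$\sum_kr^{2k}\xi_k\le4\xi_0\max_i\mathcal E_r(g_i).$$

Finally, $r^2\ge e^{\gamma/\Delta}$. This proves the next result.

**Theorem 2.** *Under the model of Section II-A, for all $\mathbf R$, $D$, $L$ and $M_0$, the infimum over all profiles and their admissible step sizes satisfies*

$$\inf\tau\asymp T=\frac{K\operatorname{tr}\mathbf R+\sqrt{KS}\,B}{\lambda_{\min}}+S\sqrt\kappa. \tag{22}$$

*The design above also decays exponentially on this time scale. For an absolute $c>0$, $\sigma_z=0$ and every $\mathbf v_0$,*

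$$L\sum_ke^{ckL/T}\xi_k\lesssim T\xi_0. \tag{23}$$

### C. Time-Varying Delays and Fixed Delays

The square root has a simple cause. Once an update is applied, its noise is seen by $S$ samples before any correction can arrive. Each of those samples then produces new noise. Appendix D makes this argument precise without assuming stationary delays.

**Theorem 3.** *Under the model of Section II-A, let the finite delays $d_{k,\ell}\ge D$ be arbitrary, deterministic or random, but independent of the data. If the filter is stable, then*

$$\mu<\frac1{\sqrt{S(\operatorname{tr}\mathbf R^2+\lambda_{\min}^2)}},\qquad \tau\ge\frac{\sqrt{S\operatorname{tr}\mathbf R^2}}{3\lambda_{\min}}. \tag{24}$$

In the notation of (3), every such schedule needs $\mu<1/(\sigma^2\sqrt{\rho NS})$.

For $D=0$, the square-root law can be attained without randomness. Let $\nu=1+\operatorname{tr}\mathbf R/\lambda_{\max}$ and suppose $S\ge\nu$. Let $J$ be the largest positive integer with

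$$n:=S-J(J-1)/2\ge\sqrt{\nu S}.$$

For each $d=0,\dots,J-2$, give delay $d$ to $J-1-d$ lanes. Give delay zero to the other $n$ lanes. Appendix E analyzes this *triangular* profile and its randomized version.

**Theorem 4.** *Under the model of Section II-A, let $D=0$ and $S\ge\nu$. The triangular profile has fixed delays below $\sqrt{2S}$, and*

$$\mu_{\rm crit}\ge\mu_1:=\frac1{(\sqrt\nu+\sqrt2)\sqrt S\,\lambda_{\max}}. \tag{25}$$

*At $\mu=\mu_1/2$, it has $\tau\le4\max\{(\sqrt\nu+\sqrt2)\sqrt S\,\kappa,\ S^2\}$. If $\mathbf R=\sigma^2\mathbf I$ and $S\ge N+2$, then*

$$\frac1{\sqrt{(N+2)S}}\le\sup_{\text{profiles}}\sigma^2\mu_{\rm crit}\le\frac1{\sqrt{(N+1)S}}. \tag{26}$$

## V. Results and Discussion

All numbers in this section are evaluations of formulas. No simulations are used.

### A. Stability Analysis

For white input, the exact BLMS bound is $\sigma^2\mu_{\rm crit}=2/(N+1+S)$ [5]. This is the reciprocal of the arithmetic mean of $N+1$ and $S$. By (26), optimal staggering essentially replaces the arithmetic mean by the geometric mean. Table I shows that fixed delays obtain most of this gain.

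**Table I.** Values of $1/\mu_{\rm crit}$ for $N=32$, $\mathbf R=\mathbf I$ and $D=0$. Smaller is better.

| $S$ | Estimate (3) | BLMS, exact | Triangular profile, by (E.2) | Any schedule, by (24) |
|---|---|---|---|---|
| 256 | 272 | 144.5 | $\le103$ ($J=18$) | $\ge91.9$ |
| 1024 | 1040 | 528.5 | $\le204$ ($J=41$) | $\ge183.8$ |
| 16384 | 16400 | 8208.5 | $\le808$ ($J=177$) | $\ge735.3$ |

For white input with $D=0$ and $S\le N+1$, no profile improves on the BLMS bound. At that bound, $g_i=2S/(N+1+S)\le1$, so (8) gives $F_i\ge1/(N+1)$, which rules out stability. The learning curves in [1] use $S\le N$, whereas the gain appears at larger speed-ups.

### B. Adaptation Accuracy

For white input and target $M_0$, the design formula of [1] is $\sigma^2\mu=2/(KN+2S)$. By Theorem 1, the best possible order is $1/(KN+\sqrt{KNS})$. The two differ in order exactly when $S\gg KN$. A tighter accuracy target thus raises the speed-up at which staggering becomes useful.

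For colored input, $B$ cannot be replaced by the quantity $\sqrt{\operatorname{tr}\mathbf R^2}$ that underlies $\rho$. Take $8^j$ eigenvalues equal to $4^{-j}$ for $j=0,\dots,m-1$. Then $B=m$, while $\operatorname{tr}\mathbf R^2<2$. The pointwise bound (16) would detect only $\sqrt{\operatorname{tr}\mathbf R^{3/2}}=\sqrt m$. The sum rule supplies the remaining factor.

### C. Adaptation Speed

By (4), (8) and (12), DBLMS has $\tau>S\kappa/4$ at every step size. Suppose that half of the eigenvalues equal $\lambda_{\max}$ and the others equal $\lambda_{\min}$. For $S\ge KN$, (15) and (22) give

$$\inf\tau\asymp\kappa\sqrt{KNS}+S\sqrt\kappa.$$

Lengthening the delays therefore improves on optimally tuned DBLMS by a factor of order at least

$$\min\big\{\sqrt{S/(KN)},\ \sqrt\kappa\big\},$$

which is unbounded. The eigenvalue spread is essential: for white input, $T\asymp KN+S$ despite the larger step-size bound.

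Moreover, (21) and (22) depend on $D$ and $L$ only through $S$. Once the delays are optimized, the choice between pipelining and block processing changes these two measures by at most an absolute factor.

## VI. Conclusion

For independent Gaussian regressors and a constant step size, the $1/S$ decay of the DBLMS step-size bound comes from giving all samples the same delay. Staggering improves it to $1/\sqrt S$, and no data-independent delay schedule does better. Over stationary, independently drawn delays, the optimal bound and the optimal time constant below it have been determined up to absolute constants for every spectrum.

The constants in Theorems 1 and 2 have not been optimized, and their construction uses random delays with geometric tails. The results do not cover overlapping regressors from a tapped delay line, variable block lengths, or explicit momentum. We also leave open whether time-varying schedules can exploit the gap between $B$ and $\sqrt{\operatorname{tr}\mathbf R^2}$.

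## Appendix A: Derivation of (9) and (11)

Fix mode $i$, and write $h=h^{(i)}$ and $u_{j,\ell}=\mu e_{j,\ell}x_{j,\ell,i}$. Let $\mathbb E_j$ denote expectation given the data and delays of the blocks before $j$. These determine $\mathbf v_j$. The Gaussian fourth-moment identity gives

$$\mathbb E_ju_{j,\ell}=-\mu\lambda_iv_{j,i},\qquad \mathbb E u_{j,\ell}^2=\mu^2\lambda_i(\sigma_z^2+\xi_j+2\xi_{j,i}).$$

Split each term $u_{j,\ell}\mathbf 1\{j+d_{j,\ell}=k\}$ of (5) into its conditional mean and a remainder. The means form the recursion that defines $h$. By superposition,

$$v_{k,i}=h_kv_{0,i}+\sum_{j<k}\sum_\ell\big(Y_{j,\ell}-\mathbb E_jY_{j,\ell}\big),\qquad Y_{j,\ell}=h_{k-1-j-d_{j,\ell}}\,u_{j,\ell}.$$

The summands are martingale differences in $j$ and are conditionally independent in $\ell$, so they are orthogonal. With $m=k-1-j$, each has variance

$$(p_\ell*h^2)_m\,\mathbb Eu_{j,\ell}^2-(p_\ell*h)_m^2\,\mu^2\lambda_i\xi_{j,i}.$$

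Now $0\le(p_\ell*h)_m^2\le(p_\ell*h^2)_m$, with equality on the right for a fixed delay. Summing and multiplying by $\lambda_i$ gives (9).

If some $\mathcal E(g_i)$ is infinite, then $\tau=\infty$. Otherwise, set $\sigma_z=0$ and iterate (9). All coefficients are nonnegative, so the sums $Z_i=\sum_k\xi_{k,i}$ form the least solution in $[0,\infty]^N$ of

$$Z_i=f_i+F_iZ+\vartheta_iF_iZ_i,\qquad Z=\sum_iZ_i,$$

where $f_i=\mathcal E(g_i)\xi_{0,i}$. When all $f_i>0$, a finite solution exists exactly when all $\vartheta_iF_i<1$ and $\tilde F<1$. Under these conditions, for any $f_i\ge0$,

$$Z=\frac1{1-\tilde F}\sum_i\frac{f_i}{1-\vartheta_iF_i}.$$

This gives the stability criterion and $\tau$. For $\mathbf v_0=0$, the forcing $\sigma_z^2\sum_{n\le k}a_{n,i}$ increases to $\sigma_z^2F_i$. By monotone convergence, $\xi_{k,i}$ increases to the least solution with $f_i=\sigma_z^2F_i$. This gives $M$.

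## Appendix B: Derivation of (16) and (17)

The first step is the conformal-mapping method for gain margins [13]. The averaging over gains at the end is in the spirit of Aleksandrov's disintegration theorem; see [14].

Let $G(\zeta)=g_*\zeta P(\zeta)/(1-\zeta)$. Finite energy makes $H_{tg_*}=1/((1-\zeta)(1+tG))$ analytic in the unit disc for every $0<t\le1$. Hence $G$ omits $(-\infty,-1]$, and

$$\Phi=\sqrt{1+G}$$

is analytic with positive real part. The function $\Phi-1$ vanishes to order at least $\Delta$ at zero, so Schwarz's lemma gives $|(\Phi-1)/(\Phi+1)|\le|\zeta|^\Delta$. On $[0,1)$, $\Phi$ increases from $1$ to $\infty$. Using $q^\Delta\le e^{-\Delta(1-q)}$,

$$\Phi(q)\le\frac{1+q^\Delta}{1-q^\Delta}\le1+\frac2{\Delta(1-q)}\qquad(0\le q<1). \tag{B.1}$$

For (16), take $1-q=\sqrt t/\Delta$. Then $\Phi(q)\le3/\sqrt t$ and $1+tG(q)\le10$. By Cauchy–Schwarz,

$$\mathcal E(tg_*)\ge(1-q^2)H_{tg_*}(q)^2\ge\frac1{100(1-q)}=\frac{\Delta}{100\sqrt t}.$$

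For (17), the range $t\ge1/10$ contributes a bounded amount by (8). On the remaining range, put $t=1/(1+y^2)$ with $y>3$. Then $t^{-3/2}|dt|\le2\,dy$, and

$$H:=H_{tg_*}=\frac{1+y^2}{(1-\zeta)(\Phi^2+y^2)}. \tag{B.2}$$

Let $\langle\cdot\rangle$ denote the mean over the unit circle, and let $\Pi_q=(1-q^2)/|\zeta-q|^2$ be the Poisson kernel. We use two standard facts [16]. A function in the Hardy space $H^2$ is the Poisson integral of its boundary values. A positive harmonic function has boundary values almost everywhere and is at least their Poisson integral.

The function $(1-\zeta)\Phi$ is bounded, because its square is $(1-\zeta)(1-\zeta+g_*\zeta P)$. By (B.2), $W=\Phi/(\Phi^2+y^2)$ therefore lies in $H^2$. Its real part is

$$\operatorname{Re}W=\frac{(|\Phi|^2+y^2)\operatorname{Re}\Phi}{|\Phi^2+y^2|^2}.$$

Choose $q$ with $\Phi(q)=y$. Then $W(q)=1/(2y)$, and (B.1) gives $q\ge q_0:=1-1/\Delta$. Where $|\Phi|\ge5y$, we have $|W|\le5/(24y)<1/(4y)$. The Poisson formula and (B.2) now give

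$$\frac1{4y}\le\Big\langle\Pi_q\frac{26y^2\operatorname{Re}\Phi}{|\Phi^2+y^2|^2}\Big\rangle\le26\Big\langle|H|\,|1-\zeta|\,\Pi_q\frac{\operatorname{Re}\Phi}{|\Phi^2+y^2|}\Big\rangle. \tag{B.3}$$

On the circle, $|1-\zeta|\le2|\zeta-q|$ and $|\zeta-q|^2=(1-q)^2+q|1-\zeta|^2$. The second relation shows that $(1-q)/|\zeta-q|$ is nonincreasing in $q$. Thus

$$|1-\zeta|^2\Pi_q^2\le\frac{16(1-q)^2}{|\zeta-q|^2}\le\frac{16(1-q_0)^2}{|\zeta-q_0|^2}\le\frac{16}{\Delta}\Pi_{q_0}.$$

Apply Cauchy–Schwarz to (B.3), with $\langle|H|^2\rangle=\mathcal E(tg_*)$:

$$\frac{\Delta}{\mathcal E(tg_*)}\lesssim\Big\langle\Pi_{q_0}\frac{y^2(\operatorname{Re}\Phi)^2}{|\Phi^2+y^2|^2}\Big\rangle.$$

The kernel $\Pi_{q_0}$ does not depend on $y$. Points with $\operatorname{Re}\Phi=0$ contribute nothing, and at the other points

$$\int_0^\infty\frac{y^2\,dy}{(y^2+\Phi^2)(y^2+\bar\Phi^2)}=\frac{\pi}{4\operatorname{Re}\Phi}.$$

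By Tonelli's theorem and (B.1),

$$\int_3^\infty\frac{\Delta\,dy}{\mathcal E(tg_*)}\lesssim\langle\Pi_{q_0}\operatorname{Re}\Phi\rangle\le\Phi(q_0)\le3.$$

This proves (17).

## Appendix C: Derivation of (19)

Put $s=\Delta(1-\zeta)$ and $g=tQ(0)/\Delta$. Then $H_g=\Delta/X$, where

$$X=s+t\zeta^\Delta Q(s).$$

Note that $\gamma\le\sqrt t/864$, and that both choices of $\omega$ satisfy $\omega\ge\sqrt t$. On the disc $|\zeta|\le r$,

$$\operatorname{Re}s\ge-\gamma,\qquad|\zeta|^\Delta\le\tfrac32,\qquad|\zeta^\Delta-1|\le\tfrac32|s|.$$

Each pole $-a$ of $Q$ has $a\ge\eta\ge2\gamma$. Hence $X$ is analytic on this closed disc, and

$$|s|\le|s+a|,\qquad\operatorname{Re}\frac1{s+a}\ge\frac{a}{2(|s|+a)^2},\qquad|sQ(s)|\le\frac{6|s|+2}{108}.$$

*Outer region, $|s|\ge\sqrt t/3$.* Here

$$|X-s|\le\frac32\cdot\frac{6t+6\sqrt t}{108}\le\frac{\sqrt t}{6}.$$

It follows that $|X|\ge|s|/2$ and $\operatorname{Re}X\ge-\sqrt t/4$.

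*Inner region, $|s|<\sqrt t/3$.* Here $|(\zeta^\Delta-1)Q|\le6/108$, which is offset by the constant term of $Q$. Also, $\operatorname{Re}(s+a)^{-1}\ge a/(4\max\{t,a^2\})$. Therefore

$$\operatorname{Re}X\ge-\gamma+\frac{\min\{\eta,t/\eta\}}{432}+\frac{t}{432}\sum_{j:\,2^{-j}\ge\max\{\eta,\sqrt t\}}\delta_j2^j\ \ge\ \frac{t}{864\,\omega}$$

for either choice of $\omega$.

The two estimates show that $X$ has no zero in $|\zeta|\le r$. Let $\langle\cdot\rangle$ now denote the mean over $\zeta=re^{\mathrm i\varphi}$, $|\varphi|\le\pi$. Since $|s|\ge2\Delta|\varphi|/\pi$,

$$\big\langle|X|^{-2}\mathbf 1_{\rm outer}\big\rangle\le\frac2\Delta\int_0^\infty\frac{du}{\max\{\sqrt t/3,u\}^2}=\frac{12}{\Delta\sqrt t}.$$

The mean-value property gives $\langle|X|^{-2}\operatorname{Re}X\rangle=1/X(0)=1/\Delta$. The outer region contributes at least $-3/\Delta$ to this mean, so the inner region contributes at most $4/\Delta$. By Parseval's identity,

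$$\mathcal E_r(g)=\Delta^2\langle|X|^{-2}\rangle\le\frac{12\Delta}{\sqrt t}+\frac{3456\,\Delta\omega}{t}\le\frac{3468\,\Delta\omega}{t}.$$

## Appendix D: Derivation of (24)

Set $\sigma_z=0$, and take $\mathbf v_0$ to be an eigenvector for $\lambda_{\min}$. By conditioning, we may assume that the delays are deterministic and $\sum_k\xi_k<\infty$.

Recursion (5) is a deterministic linear system driven by the terms

$$\mathbf n_{j,\ell}=-\mu(\mathbf x_{j,\ell}\mathbf x_{j,\ell}^T-\mathbf R)\mathbf v_j.$$

As in Appendix A, these have zero mean and are mutually uncorrelated. The Gaussian fourth-moment identity gives

$$\mathbb E[\mathbf n_{j,\ell}^T\mathbf R\,\mathbf n_{j,\ell}]=\mu^2\big(\xi_j\operatorname{tr}\mathbf R^2+\mathbb E[\mathbf v_j^T\mathbf R^3\mathbf v_j]\big)\ge\mu^2(\operatorname{tr}\mathbf R^2+\lambda_{\min}^2)\,\xi_j.$$

All delays are at least $D$. Hence $\mathbf n_{j,\ell}$ enters $\mathbf v_k$ with coefficient $\mathbf I$ for the $\Delta$ indices $j+d_{j,\ell}<k\le j+d_{j,\ell}+\Delta$. Keeping only these contributions and $\xi_0$,

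$$\sum_k\xi_k\ge\xi_0+\mu^2S(\operatorname{tr}\mathbf R^2+\lambda_{\min}^2)\sum_j\xi_j.$$

This proves the first inequality of (24).

Next, write $\mathbb E\mathbf v_k=m_k\mathbf v_0$ and $g=\mu L\lambda_{\min}$. Then $m_k=1-\mu\lambda_{\min}\sum m_j$, where the sum runs over the at most $kL$ samples $(j,\ell)$ already applied. By induction, $1-gk\le m_k\le1$ for $k\le1/g$. Thus

$$\tau\ge L\sum_{k\ge0}(1-gk)_+^2\ge\frac{L}{3g}=\frac1{3\mu\lambda_{\min}}.$$

The second inequality of (24) now follows from the first.

## Appendix E: Derivation of (25) and (26)

Let $D=0$ and consider

$$P(\zeta)=\alpha+\beta\sum_{m=1}^{J-1}(J-m)\zeta^{m-1},\qquad\theta:=\alpha-\frac{\beta J}2>0,$$

with $\beta\ge0$ and $P(1)=1$. Nonnegativity of the Fejér kernel gives $\sum_{m=1}^{J-1}(J-m)\cos m\varphi\ge-J/2$. If $g\alpha\le1$, it follows that $\operatorname{Re}(1-\zeta+g\zeta P)\ge g\theta$ on the unit circle, and hence on the closed disc. Therefore

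$$1=H_g(0)=\big\langle|H_g|^2\operatorname{Re}(1/H_g)\big\rangle\ge g\theta\,\mathcal E(g). \tag{E.1}$$

Thus $F_i\le\mu\lambda_i/\theta$ whenever $g_i\alpha\le1$. The stability criterion gives

$$\mu_{\rm crit}\ge\min\Big\{\frac1{\alpha S\lambda_{\max}},\ \frac{\theta}{\operatorname{tr}\mathbf R+\bar\vartheta\lambda_{\max}}\Big\}, \tag{E.2}$$

where $\bar\vartheta=1$ for fixed delays and $\bar\vartheta=2$ otherwise.

*White input.* Draw every delay from $P$, with $\alpha=\sqrt{(N+2)/S}$. As $J\to\infty$, $\theta=\alpha-(1-\alpha)/(J-1)\to\alpha$, and (E.2) gives the lower bound in (26). The upper bound is (24).

*Fixed delays.* The triangular profile has $\alpha=n/S$, $\beta=1/S$ and $\theta=(n-J/2)/S$. Put $U=\sqrt{\nu S}$ and $V=\sqrt{2S}$, so that $2\le V\le U$. Since $J(J-1)\le V^2-2U<V(V-1)$, we have $J\le V$. Maximality of $J$ gives $U\le n<U+J$. Since $(U-V/2)(U+V)\ge U^2$, (E.2) yields

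$$\lambda_{\max}\mu_{\rm crit}\ge\min\Big\{\frac1n,\ \frac{n-J/2}{U^2}\Big\}\ge\frac1{U+V},$$

which is (25).

At $\mu=\mu_1/2$, we have $(1-\tilde F)(1-F_i)\ge1-\nu\mu\lambda_{\max}/\theta\ge1/2$. By (11), $\tau\le2S\max_i\mathcal E(g_i)$. Two cases remain.

If $g_iJ>1$, then (E.1) and $n\ge J$ give $\mathcal E(g_i)\le J/\theta\le2S$.

If $g_iJ\le1$, write $g=g_i$ and $\mathcal E=\mathcal E(g)$. The recursion for $h$ gives $\sum_{k\ge0}(h_{k+d}-h_k)^2\le d^2g^2\mathcal E$, and so $\sum_{k\ge0}h_kh_{k+d}\ge(1-gd)\mathcal E$. Expanding $\mathcal E-1=\|h-g\,p*h\|_2^2$ gives

$$1\ge g\,\mathcal E\,\big(2-g(2\bar d+1)\big),$$

where $\bar d\le(J-2)_+/3$ is the mean delay. As $2\bar d+1\le J$, we obtain $\mathcal E(g_i)\le1/g_i\le2/(\mu_1S\lambda_{\min})$.

Together, the two cases give the bound on $\tau$ in Theorem 4.
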